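# Estimation of Regression Derivatives without Mixing Rates: The Role of the Error Law

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of the derivatives of a regression function on $[0,1]$ from a stationary sample. Each error has a known law and is independent of its own design point. The design density is unknown and positive almost everywhere, and no bound on the function or its derivatives is given. We determine exactly which error laws allow consistent estimation from every ergodic sample, and which allow it from every strongly mixing sample. For standard normal errors ergodicity is enough: a nonlinear wavelet estimator with a data-driven level is strongly consistent. For Laplace or Student errors, and for normal errors of unknown variance, no estimator is consistent for all $\beta$-mixing samples. The positive results rest on an error bound computed from the data. For standard normal errors we also find the least width that such a bound can have on exponentially mixing samples while remaining valid for all ergodic samples. Over a Sobolev ball, with design density bounded below, this width has order $\log\log n/\sqrt{\log n}$.

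## Keywords

Derivative Estimation, Ergodic Sequence, Nonparametric Regression, Random Design, Strong Mixing, Warped Wavelet Basis

## 1. Introduction

The slope or curvature of a regression curve is often of more interest than the curve itself, and the data are often collected over time. Suppose that we observe

$$Y_i=f(X_i)+\varepsilon_i,\qquad i=1,\dots,n,$$

where $(X_i,\varepsilon_i)$ is stationary, and $\varepsilon_i$ has law $Q$ and is independent of $X_i$. The aim is to recover the derivative $f^{(d)}$.

For independent data the optimal rates are due to Stone [1]. Kerkyacharian and Picard [2] introduced warped wavelets to handle a random design. Hosseinioun [3] applied them to derivatives, with standard normal errors, under exponential strong mixing or $\rho$-mixing. Other dependence structures are treated in [4]-[6]. Such assumptions are hard to check on a single record, so it is natural to ask which of them are needed.

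The known answers for general ergodic samples are mostly negative. No density estimator (Adams and Nobel [7]) and no regression estimator (Nobel [8]) is consistent for all of them. Positive results for $f$ itself use a known bound on its Lipschitz constant or variation [9] [10], errors independent of the design with a known mixing rate [11], a martingale structure [12], or tuning based on a known speed in the law of large numbers [13]. Derivatives are harder, because differentiation amplifies small errors and the ergodic theorem has no speed of convergence [14].

We show that the answer is decided by the error law. Say that $Q$ *absorbs* a random variable $A$ if the law of $\varepsilon+A$, with $A$ independent of $\varepsilon$, is at most a constant multiple of $Q$. Suppose that $Q$ is known, that $f$ has a square integrable derivative, and that the unknown design density is positive almost everywhere. Theorem 4.1 states the following.

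- Derivatives can be estimated from every ergodic sample unless $Q$ absorbs the uniform variable between $a$ and $2a$ for all $a$ of one sign. In that case they cannot.
- They can be estimated from every strongly mixing sample unless $Q$ absorbs all constants of one sign. In that case they cannot.
- They can always be estimated from every $\rho$-mixing sample. This part is elementary and is included for comparison.

Together with Theorem 4.2, this gives the following table.

| Error law | Ergodic | Strongly mixing | $\rho$-mixing |
|---|---|---|---|
| Known normal, bounded or discrete law | possible | possible | possible |
| Chi-square, one degree of freedom | impossible | possible | possible |
| Laplace, logistic, Student, exponential | impossible | impossible | possible |
| Normal with unknown variance | impossible | impossible | possible |

Thus in the model of [3] consistency needs no mixing condition. On the other hand, the value $\sigma^2=1$, fixed there for convenience, becomes essential, and no linear estimator can succeed. Our estimator can be combined with a classical one so as to keep the polynomial rate in probability of the latter, when $f$ has extra smoothness (Theorem 4.3). Theorem 4.4 gives the exact order of the accuracy that can be certified with normal errors. To the best of our knowledge these characterizations are new, as is the consistent estimation of derivatives under ergodicity alone with no known smoothness bound.

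Several tools are borrowed. Retaining the functions whose residuals resemble noise is the idea of Davies and Kovac [15]. Exhausting a model by closed or compact sets is familiar from Dembo and Peres [16] and Nobel [17]. The separation argument in Proposition 4.2 is of the type used by Yan [18]. Proposition 4.4 is related to the theory of asymptotically invariant sets [19], and the doubling argument in Proposition 4.6 is Ibragimov's [20]. The counterexamples are built in stages, as in [7] [8].

Section 2 lists the assumptions and Section 3 constructs the estimator. The results and their proofs are in Section 4.

## 2. Assumptions

Let $W_p^d$ be the Sobolev space on $[0,1]$, with $W_\infty^d$ read as $C^d[0,1]$. A *sample* is a sequence $(X_i,Y_i)_{i\in\mathbb Z}$ with $Y_i=f(X_i)+\varepsilon_i$ such that:

- $f\in W_2^1$;
- $(X_i,\varepsilon_i)$ is strictly stationary;
- $X_0$ has a density $g$ on $[0,1]$ that is positive almost everywhere;
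- $\varepsilon_0$ is independent of $X_0$ and has law $Q$.

An error may depend on the design points at other times. No moment of $Q$ is required. Unless stated otherwise, estimators may use $Q$ but not $g$.

Let $\sigma_{-\infty,0}$ and $\sigma_{m,\infty}$ be generated by the pairs $(X_i,Y_i)$ with $i\le0$ and $i\ge m$ respectively. Put

$$\alpha_m=\sup_{A\in\sigma_{-\infty,0},\,B\in\sigma_{m,\infty}}|P(A\cap B)-P(A)P(B)|.$$

Let $\rho_m$ be the maximal correlation between these two $\sigma$-algebras. Let $\beta_m$ be the total variation distance between their joint law and the product of the marginal laws. Always $\alpha_m\le1/4$ and $\rho_m\le1$. The sample is strongly mixing, $\rho$-mixing or $\beta$-mixing if $\alpha_m$, $\rho_m$ or $\beta_m$ tends to zero.

**Condition 1.** There are $\gamma,c>0$ such that $\alpha_m\le\gamma e^{-cm}$ for all $m\geq1$.

**Condition 2.** $\rho_m<1$ for some $m$.

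**Condition 3.** The sample is ergodic and $\alpha_m<1/4$ for some $m$.

**Condition 4.** The sample is ergodic.

Recall that $\beta$-mixing implies strong mixing, which implies Condition 3. For finitely or countably many independent sequences, the coefficient $\beta_m$ of the joint sequence is at most the sum of the individual coefficients (Bradley [21], Section 5).

Write $Q\ell=\int\ell\,dQ$. Let $Q_a$ be the law of $\varepsilon_0+a$, and let $\bar Q_a=\int_1^2Q_{\theta a}\,d\theta$. Define

$$D(a)=\inf\{C:Q_a\le CQ\},\qquad \bar D(a)=\inf\{C:\bar Q_a\le CQ\}.$$

Both take values in $[1,\infty]$ and equal $1$ at $a=0$. If $C_c^+$ denotes the nonnegative continuous functions of compact support, then

$$D(a)=\sup\{Q_a\ell:\ell\in C_c^+,\ Q\ell\le1\}.\tag{2.1}$$

The analogous formula holds for $\bar D$, so both functions are lower semicontinuous.

We say that $Q$ **absorbs shifts** if $D$ is finite on $(0,\infty)$ or on $(-\infty,0)$. It **absorbs random shifts** if the same is true of $\bar D$. The following examples account for the known laws in the table.

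1. Suppose that $Ee^{t\varepsilon_0}<\infty$ for all real $t$. Then $\bar Q_a\le CQ$ gives $\int_1^2e^{t\theta a}d\theta\le C$ for all $t$, which forces $a=0$. So $Q$ does not absorb random shifts. Neither does a singular law, since $\bar Q_a$ has a density for $a\ne0$.
2. Let $Q$ have density $q(y)\propto y^{-1/2}e^{-y/2}$ on $(0,\infty)$. The support and the pole give $D(a)=\infty$ for $a\ne0$. For $a>0$, the density of $\bar Q_a$ vanishes below $a$, is bounded, and is at most $q(y-2a)$ for $y>3a$. So $Q$ absorbs random shifts but does not absorb shifts.
3. If $Q$ has a density whose logarithm is $L$-Lipschitz on $\mathbb R$, then $D(a)\le e^{L|a|}$. For the standard exponential law, $D(a)=e^a$ when $a>0$. These laws absorb both kinds of shift.

## 3. Warped Basis and Estimation Framework

Fix $N\ge1$. Take boundary-corrected Daubechies scaling functions $\phi_{J,k}$, $J\ge\tau$, on $[0,1]$ that are of class $C^{N+1}$ and reproduce polynomials of degree $N$ [22]. Let $\Pi_J$ be the orthogonal projection on their span at level $J$. Write $\operatorname{osc}(h)=\sup h-\inf h$, and let $\omega_p$ be the modulus of continuity in $L^p$. Locality and polynomial reproduction give the standard inequalities

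$$\|(\Pi_Jh)^{(d)}\|_\infty\le C2^{Jd}\operatorname{osc}(h),\qquad \|(\Pi_Jh-h)^{(d)}\|_p\le C\omega_p(h^{(d)},2^{-J}),\tag{3.1}$$

for $1\le d\le N$ and $1\le p\le\infty$. The first holds for continuous $h$ and the second for $h\in W_p^d$.

A **certificate** for a class $\mathcal S$ of samples is a sequence of statistics $\tilde f_n\in W_2^1$ and $\hat r_n\in[1/n,1]$ such that, for every sample in $\mathcal S$, almost surely

$$\hat r_n\to0\quad\text{and}\quad\operatorname{osc}(\tilde f_n-f)\le\hat r_n\ \text{ for all large }n.$$

Let $G$ be any given increasing homeomorphism of $[0,1]$, and put $F=f\circ G^{-1}$. From a certificate we define

$$\hat J_n=\max\Big\{\tau,\Big\lfloor\sqrt{\log_2(1/\hat r_n)}\Big\rfloor\Big\},\qquad \hat F_n=\Pi_{\hat J_n}(\tilde f_n\circ G^{-1}).\tag{3.2}$$

Thus $\hat F_n\circ G$ is an expansion in the warped basis $\phi_{\hat J_n,k}(G(x))$. When $G(x)=x$, the function $\hat F_n^{(d)}$ estimates $f^{(d)}$. When $G$ is a known design distribution function, it estimates the derivative on the quantile scale, which is the quantity represented by the warped coefficients in [3].

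To build a certificate we use a **criterion** for $\mathcal S$. This is a sequence of statistics $T_n(h)\in[0,\infty]$, continuous in $h\in C[0,1]$, such that for every sample in $\mathcal S$ the following hold almost surely:

- **(T1)** $\limsup_nT_n(f)<\infty$.
- **(T2)** If $n_r\to\infty$, $h_r\to h\in W_2^1$ uniformly and $\sup_rT_{n_r}(h_r)<\infty$, then $f-h$ is constant.

Given a criterion, set

$$\mathcal K_j=\{h\in W_2^1:\|h\|_\infty\le j,\ \|h'\|_2\le j\},\qquad \mathcal C_{n,j}=\{h\in\mathcal K_j:T_n(h)<j\}.$$

Each $\mathcal K_j$ is compact in $C[0,1]$. Fix a dense sequence in it. Let $\hat j_n$ be the largest $j\le n$ such that $\mathcal C_{n,j}$ is nonempty and $\operatorname{osc}(h_1-h_2)\le1/j$ for all $h_1,h_2\in\mathcal C_{n,j}$. Define

$$\hat r_n=1/\hat j_n,\qquad \tilde f_n=\text{the first term of the dense sequence that lies in }\mathcal C_{n,\hat j_n}.\tag{3.3}$$

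If there is no such $j$, put $\hat r_n=1$ and $\tilde f_n=0$. These statistics are measurable because $\mathcal C_{n,j}$ is relatively open in $\mathcal K_j$.

For standard normal errors we shall use the explicit criterion

$$T_n(h)=\frac1n\sum_{i=1}^n\ell_0(Y_i-h(X_i)),\qquad \ell_0(y)=\frac{e^{y^2/2}}{1+y^2}.\tag{3.4}$$

The mean of $\ell_0$ is finite under $N(0,1)$ and infinite under every nonzero shift of that law.

## 4. Optimality Results

Throughout, $u=f-h$, so that $Y_i-h(X_i)=\varepsilon_i+u(X_i)$. The function $\chi(a)=E\arctan(\varepsilon_0+a)$ is continuous and strictly increasing.

For an ergodic sample, almost surely the empirical law of the blocks of $b$ consecutive observations converges weakly to the true block law, for every $b$. We verify (T2) on this event, which does not depend on $h$.

**Proposition 4.1.** If $T_n$ is a criterion for $\mathcal S$, then (3.3) is a certificate for $\mathcal S$. For any certificate and any sample in $\mathcal S$, almost surely $\hat J_n\to\infty$ and, for all large $n$,

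$$\|\hat F_n^{(d)}-F^{(d)}\|_p\le C2^{d\hat J_n-\hat J_n^2}+C\omega_p(F^{(d)},2^{-\hat J_n})\tag{4.1}$$

whenever $1\le d\le N$, $1\le p\le\infty$ and $F\in W_p^d$. In particular, the left side tends to zero.

**Proof of Proposition 4.1.** By (T1), there are random $j_0,n_0$ such that $f\in\mathcal C_{n,j}$ for all $j\ge j_0$ and $n\ge n_0$. Fix $j\ge j_0$. Compactness of $\mathcal K_j$ and (T2) give

$$\sup_{h\in\mathcal C_{n,j}}\operatorname{osc}(h-f)\to0.$$

So $\hat j_n\ge j$ for large $n$, and therefore $\hat j_n\to\infty$. Eventually both $f$ and $\tilde f_n$ lie in $\mathcal C_{n,\hat j_n}$, which proves the first claim.

For any certificate, $\hat J_n\to\infty$ and eventually $\hat r_n\le2^{-\hat J_n^2}$. Composition with $G^{-1}$ preserves oscillation. Apply (3.1) to the two terms of

$$\hat F_n-F=\Pi_{\hat J_n}\big((\tilde f_n-f)\circ G^{-1}\big)+(\Pi_{\hat J_n}F-F).\qquad\square$$

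**Proposition 4.2.**

(a) If $Q$ does not absorb shifts, there is $a_0>0$ such that $D(a)=\infty$ for almost every $a\in(-a_0,a_0)$.

(b) If $Q$ does not absorb random shifts, there are $a_0>0$ and $\ell_k\in C_c^+$ with $Q\ell_k\le1$ such that $\ell=\sum_{k\ge1}2^{-k}\ell_k$ satisfies $Q_a\ell=\infty$ for almost every $a\in(-a_0,a_0)$.

**Proof of Proposition 4.2.** Let $O\subset\mathbb R$ be open and closed under addition. If $O$ contains arbitrarily small positive numbers, then it contains $(0,\infty)$. Indeed, given $t>0$, take an open interval $I\subset O\cap(0,t)$ and $a\in O$ with $0<a<|I|$. Then $t-ka\in I$ for some $k\ge1$. The same holds for negative numbers. So if $O$ contains neither half-line, it misses some interval $(-2a_0,2a_0)$.

(a) Since $D(a+b)\le D(a)D(b)$, this applies to the interior $O$ of $\{D<\infty\}$. Let $A=\{D<\infty\}\cap(-a_0,a_0)$. If $A$ had positive measure, then $A+A$ would contain an open interval by the Steinhaus theorem. That interval would lie in $O\cap(-2a_0,2a_0)$, which is empty.

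(b) Call a bounded, compactly supported function $w\ge0$ admissible if $\int w(a)Q_a\,da\le CQ$ for some $C$. Let $O$ be the union of the bounded open intervals whose indicators are admissible. If $w_1,w_2$ are admissible, then $w_1*w_2$ is admissible and continuous. Hence

$$\{w_1*w_2>0\}\subset O.\tag{4.2}$$

In particular, $O$ is closed under addition.

If $O$ contained $(0,\infty)$, each $[a,2a]$ with $a>0$ would be covered by finitely many of the above intervals, and $Q$ would absorb random shifts. The same holds for $(-\infty,0)$. So $O$ misses some $(-2a_0,2a_0)$. By (4.2), an admissible function that vanishes outside $(-a_0,a_0)$ is zero almost everywhere.

Consider the convex set

$$\mathcal V=\{v\in L^1(-a_0,a_0):v(a)\le Q_a\lambda\text{ a.e., for some }\lambda\in C_c^+\text{ with }Q\lambda\le1\}.$$

Suppose that a constant function $M$ is not in its closure. By the Hahn-Banach theorem, there is a nonzero $w\in L^\infty(-a_0,a_0)$ with $\sup_{\mathcal V}\int wv<M\int w$. Since $\mathcal V$ contains all nonpositive integrable functions, $w\ge0$. By homogeneity,

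$$\int w(a)Q_a\lambda\,da\le\Big(M\int w\Big)Q\lambda\qquad\text{for all }\lambda\in C_c^+.$$

So $w$ is admissible, a contradiction.

Taking $M=4^k$, we obtain $\ell_k\in C_c^+$ with $Q\ell_k\le1$ and $\int_{-a_0}^{a_0}(4^k-Q_a\ell_k)_+\,da\le1$. The set where $Q_a\ell_k<4^k/2$ has measure at most $2\cdot4^{-k}$. The Borel-Cantelli lemma completes the proof. $\square$

**Proposition 4.3.** If $Q$ does not absorb random shifts, there is a criterion for the samples satisfying Condition 4. For $Q=N(0,1)$, (3.4) is such a criterion.

**Proof of Proposition 4.3.** Take $a_0$ and $\ell$ from Proposition 4.2(b), and let $\ell^{[k]}$ be the $k$th partial sum of the series for $\ell$. Put

$$\kappa=\tfrac12\min\{\chi(a_0)-\chi(0),\ \chi(0)-\chi(-a_0)\},$$

and, with $1/0=\infty$,

$$B_n(h)=\Big(\kappa-\Big|\frac1n\sum_{i=1}^n\arctan(Y_i-h(X_i))-\chi(0)\Big|\Big)_+^{-1}.\tag{4.3}$$

Define

$$T_n(h)=\frac1n\sum_{i=1}^n\ell^{[n]}(Y_i-h(X_i))+B_n(h).$$

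The ergodic theorem gives $\limsup T_n(f)\le1+1/\kappa$, which is (T1).

Now let $T_{n_r}(h_r)\le K$ and $h_r\to h$ as in (T2). Each $\ell^{[k]}$ is bounded and uniformly continuous, so $E\ell^{[k]}(\varepsilon_0+u(X_0))\le K$. By monotone convergence,

$$\int (Q_{u(x)}\ell)\,g(x)\,dx\le K.\tag{4.4}$$

Thus $u(x)\in\mathcal N$ for almost every $x$, where $\mathcal N=\{a:Q_a\ell<\infty\}$ meets $(-a_0,a_0)$ in a null set.

Finiteness of $B_{n_r}(h_r)$ gives $|E\chi(u(X_0))-\chi(0)|\le\kappa$. So the continuous function $u$ takes a value in $(-a_0,a_0)$. If $u$ were not constant, its range would contain a nondegenerate interval $I\subset(-a_0,a_0)$. The set $I\setminus\mathcal N$ has positive measure and would lie in the image under $u$ of a null set. This is impossible because $u$ is absolutely continuous. Hence (T2) holds.

For $Q=N(0,1)$,

$$Q_a\ell_0=\frac1{\sqrt{2\pi}}\int\frac{e^{ay-a^2/2}}{1+y^2}\,dy$$

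is finite exactly when $a=0$. So (3.4) satisfies (T1). Approximating $\ell_0$ from below in $C_c^+$ gives (4.4) for $\ell_0$, which forces $u=0$. $\square$

The preceding proof combines its test functions with summable weights. The next proposition allows us to remove the weights under Condition 3. Let $S$ be the shift, let $\mathsf M_L\xi=L^{-1}\sum_{t=0}^{L-1}\xi\circ S^t$, and let $k(n)=\lfloor\log\log(n+15)\rfloor$.

**Proposition 4.4.** Let $(Z_i)$ be stationary and ergodic, with $\alpha_m<1/4$ for some $m$. There is $\delta>0$ with the following property. If $\xi_k=\xi_k(Z_1,\dots,Z_k)\in[0,1]$ and $E\xi_k\le\delta$ for all $k$, then almost surely

$$\limsup_{n\to\infty}\max_{k\le k(n)}\mathsf M_n\xi_k\le\frac13.$$

**Proof of Proposition 4.4.** Choose $0<\delta\le1/32$ with $1/4-64\delta^2>\alpha_m$. By stationarity and the parallelogram identity,

$$E\big(\mathsf M_L\xi_k-(\mathsf M_L\xi_k)\circ S^L\big)^2=4E(\mathsf M_L\xi_k)^2-4E(\mathsf M_{2L}\xi_k)^2.$$

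Sum this over $L=2^r$ with $k^4\le r<2k^4$. For one such value $L_k$, the left side is at most $4/k^4$. Put

$$U_k=(\mathsf M_{L_k}\xi_k)\circ S^{-L_k-k},\qquad V_k=(\mathsf M_{L_k}\xi_k)\circ S^m.$$

Then $U_k$ depends only on $(Z_i)_{i\le0}$, and $V_k$ only on $(Z_i)_{i\ge m}$. One shift changes $\mathsf M_L\xi_k$ by at most $1/L$. Therefore

$$\sum_kE|U_k-V_k|\le\sum_k\Big(\frac2{k^2}+\frac{k+m}{L_k}\Big)<\infty.$$

For the same reason $\limsup_kU_k$ is shift invariant, and so is almost surely a constant $c$.

Suppose that $c>1/4$. Since

$$\int P(\{U_k>t\}\triangle\{V_k>t\})\,dt=E|U_k-V_k|,$$

there are $t_k\in[1/8,1/4]$ for which $A_k=\{U_k>t_k\}$ and $A_k'=\{V_k>t_k\}$ satisfy $\sum_kP(A_k\triangle A_k')<\infty$. By Markov's inequality, $P(A_k)\le8\delta$. For every $k_0$, the union of the $A_k$ with $k\ge k_0$ has probability one. So some finite union $A=\bigcup_{k=k_0}^{k_1}A_k$ has probability in $[1/2,1/2+8\delta]$. With $A'=\bigcup_{k=k_0}^{k_1}A_k'$,

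$$\alpha_m\ge P(A)(1-P(A))-2P(A\triangle A')\ge\frac14-64\delta^2-2\sum_{k\ge k_0}P(A_k\triangle A_k').$$

For large $k_0$ this contradicts the choice of $\delta$. Hence $c\le1/4$.

By bounded convergence, $U^*=\sup_{k\ge k_0}U_k$ has mean at most $1/3$ for some $k_0$. Uniformly in $k_0\le k\le k(n)$,

$$\mathsf M_n\xi_k\le\mathsf M_nU_k+\frac{L_k+k}n\le\mathsf M_nU^*+o(1).$$

Apply the ergodic theorem to $U^*$ and to the finitely many $\xi_k$ with $k<k_0$. $\square$

**Proposition 4.5.** If $Q$ does not absorb shifts, there is a criterion for the samples satisfying Condition 3.

**Proof of Proposition 4.5.** Let $\mathcal L$ be the set of nonnegative, continuous, compactly supported functions $\lambda$ on $[0,1]\times\mathbb R$ with $\int\lambda(x,y)Q(dy)\le1$ for every $x$. Let $\mathcal L_0$ be a countable, uniformly dense subset. List all pairs in $\mathcal L_0\times\mathbb N$ as $(\lambda_k,b_k)$, with $b_k\le k$ and repetitions allowed.

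For $n\ge2$ put $n'=\lfloor n/2\rfloor$. Let $H_{n,k}(h)$ be the lower median of the block averages

$$\frac1{b_k}\sum_{i=t+1}^{t+b_k}\lambda_k(X_i,Y_i-h(X_i)),\qquad0\le t<n'.$$

Take $a_0$ from Proposition 4.2(a), define $B_n$ by (4.3) with this $a_0$, and set

$$T_n(h)=\max_{k\le k(n')}H_{n,k}(h)+B_n(h).$$

To prove (T1), take $\delta$ from Proposition 4.4. Let $\xi_k$ be the indicator of the event $b_k^{-1}\sum_{i=1}^{b_k}\lambda_k(X_i,\varepsilon_i)>1/\delta$. Markov's inequality gives $E\xi_k\le\delta$. By Proposition 4.4, eventually $H_{n,k}(f)\le1/\delta$ for all $k\le k(n')$. Also $B_n(f)\to1/\kappa$.

To prove (T2), let $T_{n_r}(h_r)\le K$ and $h_r\to h$. Fix $\lambda\in\mathcal L_0$ and $b\ge1$. By uniform continuity, for large $r$ at least half of the corresponding block averages computed with $h$ are at most $K+1$. The portmanteau theorem gives

$$P\Big(\frac1b\sum_{i=1}^b\lambda(X_i,\varepsilon_i+u(X_i))\le K+1\Big)\ge\frac12,$$

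where $u$ is treated as a fixed function. Letting $b\to\infty$ and using the ergodic theorem, we get

$$E\lambda(X_0,\varepsilon_0+u(X_0))\le K+1.$$

By density this holds for all $\lambda\in\mathcal L$.

Let $v$ be continuous, with $v(x)<D(u(x))$ for all $x$. By (2.1), each point has a neighbourhood on which $Q_{u(x)}\ell>v(x)$ for a single $\ell\in C_c^+$ with $Q\ell\le1$. A finite partition of unity combines these functions into one $\lambda\in\mathcal L$ with $Q_{u(x)}\lambda(x,\cdot)>v(x)$ for all $x$. Hence $\int vg\le K+1$.

The lower semicontinuous function $D\circ u$ is an increasing limit of such functions $v$. So $\int D(u(x))g(x)\,dx\le K+1$, and $u(x)\in\mathcal N=\{D<\infty\}$ almost everywhere. This set meets $(-a_0,a_0)$ in a null set. The argument following (4.4) shows that $u$ is constant. $\square$

**Proposition 4.6.** There is a criterion, not depending on $Q$, for the samples satisfying Condition 2.

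**Proof of Proposition 4.6.** For a function $\xi$ with $|\xi|\le2$, let $s_r$ be the standard deviation of $\sum_{i=1}^{2^r}\xi(X_i,\varepsilon_i)$. Moving the second half of a sum by $m$ steps changes at most $2m$ terms, so

$$s_{r+1}\le\vartheta s_r+4m,\qquad\vartheta=\sqrt{2+2\rho_m}<2.$$

Hence $s_r\le C\vartheta^r$, uniformly in $\xi$. Take any sequence of such functions. By the Chebyshev inequality and the Borel-Cantelli lemma, the empirical means of the first $3r$ of them over $2^r$ observations almost surely have maximal error $o(1/r)$. In particular, the empirical law converges weakly along the sizes $2^r$.

For $n\ge2$ let $r=\lfloor\log_2n\rfloor$, and put

$$T_n(h)=r\max_{1\le k\le r}\big|\widehat{\operatorname{Cov}}\big(X^k,\arctan(Y-h(X))\big)\big|,$$

with the empirical covariance taken over the first $2^r$ observations. Then $T_n(f)\to0$ almost surely. In the situation of (T2), $\chi(u(X_0))$ is uncorrelated with every polynomial in $X_0$. So $\chi\circ u$ is constant, and so is $u$. $\square$

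We turn to the lower bounds. Let $Z=(Z_i)$ be stationary with marginal law $\mu$ on $[0,1]\times\mathbb R$. Let $(V_i)$ be independent uniform variables, independent of $Z$. An **$\eta$-perturbation** of $Z$ consists of a probability law $\pi$ on $\mathbb R$ and sequences $Z_i^\theta=\Gamma(\theta,Z_i,V_i)$, with $\Gamma$ Borel, whose marginal laws $\mu_\theta$ satisfy

$$P(Z_0^\theta\ne Z_0)\le\eta\ \text{ for }\pi\text{-a.e. }\theta,\qquad(1-\eta)\int\mu_\theta\,\pi(d\theta)\le\mu.\tag{4.5}$$

If $Z$ is exponentially $\beta$-mixing, so is each $Z^\theta$. Write $Z_{1:n}=(Z_1,\dots,Z_n)$.

**Proposition 4.7.** Fix $\mu$ and Borel sets $E_n$. Suppose that for every exponentially $\beta$-mixing $Z$ with marginal $\mu$, and every $\eta\in(0,1)$, there are an $\eta$-perturbation and an $n\ge1/\eta$ such that

$$\int P(Z_{1:n}^\theta\in E_n)\,\pi(d\theta)\ge1-\eta.\tag{4.6}$$

Then there is a stationary ergodic sequence $Z^{(\infty)}$ with marginal $\mu$ and

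$$\limsup_nP(Z^{(\infty)}_{1:n}\in E_n)=1.$$

If $\pi$ can always be taken to be a point mass, then $Z^{(\infty)}$ can be taken to be $\beta$-mixing.

**Proof of Proposition 4.7.** Start with an independent sequence $Z^{(0)}$ of marginal $\mu$, and put $n_0=1$. Given $Z^{(k-1)}$ and $n_{k-1}$, apply the hypothesis with $\eta_k=2^{-k}/n_{k-1}$. This yields $\Gamma_k$, $\pi_k$ and $n_k\ge2^kn_{k-1}$. By (4.5),

$$R_k=\eta_k^{-1}\Big(\mu-(1-\eta_k)\int\mu_\theta\,\pi_k(d\theta)\Big)$$

is a probability measure. Add a parameter value $*$ for which $\Gamma_k(*,z,V)$ has law $R_k$, whatever $z$ is.

Let $\Theta^{(k)}$ be the stationary Markov chain that keeps its value at each step with probability $1-p_k$, where $p_k=\eta_k/n_k$, and is otherwise redrawn from $(1-\eta_k)\pi_k+\eta_k\delta_*$. Take this chain and new uniform variables $V_i^{(k)}$ independent of each other and of all earlier stages. Define

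$$Z_i^{(k)}=\Gamma_k\big(\Theta_i^{(k)},Z_i^{(k-1)},V_i^{(k)}\big).$$

This sequence has marginal $\mu$. Since $\beta_m(\Theta^{(k)})\le(1-p_k)^m$, it is exponentially $\beta$-mixing, and the induction continues.

We have $P(Z_i^{(k)}\ne Z_i^{(k-1)})\le2\eta_k$. So almost surely $Z_i^{(k)}$ is eventually constant in $k$. Its limit $Z_i^{(\infty)}$ has law $\mu$, and

$$P\big(Z^{(\infty)}_{1:n_k}\ne Z^{(k)}_{1:n_k}\big)\le2n_k\sum_{l>k}\eta_l\le2^{1-k}.$$

With probability at least $(1-\eta_k)^2$, the chain $\Theta^{(k)}$ is not redrawn during $1,\dots,n_k$ and is different from $*$. Given this event, its value has law $\pi_k$. By (4.6),

$$P\big(Z^{(\infty)}_{1:n_k}\in E_{n_k}\big)\ge(1-\eta_k)^3-2^{1-k}\to1.$$

Finally, $Z_i^{(\infty)}$ is a fixed function of $\big(Z_i^{(0)},(\Theta_i^{(k)},V_i^{(k)})_{k\ge1}\big)$. Every finite collection of these sequences is jointly mixing in the sense of ergodic theory. By approximation, so is the whole collection. Hence $Z^{(\infty)}$ is ergodic.

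If each $\pi_k$ is a point mass, then $\Theta^{(k)}$ has two states and $\beta_m(\Theta^{(k)})=2\eta_k(1-\eta_k)(1-p_k)^m$. In that case

$$\beta_m(Z^{(\infty)})\le\sum_k2\eta_k(1-p_k)^m\to0.\qquad\square$$

We can now state the main result. For a class $\mathcal S$ of samples with error law $Q$, consider three properties.

- **(A)** There is a certificate for $\mathcal S$.
- **(B)** For every $N$ there is an estimator $\hat f_n$ with the following property. For every sample in $\mathcal S$, almost surely $\|\hat f_n^{(d)}-f^{(d)}\|_p\to0$ whenever $1\le d\le N$, $1\le p\le\infty$ and $f\in W_p^d$.
- **(C)** For some $d\ge1$ there is an estimator $\Delta_n$ such that $\|\Delta_n-f^{(d)}\|_1\to0$ in probability for every sample in $\mathcal S$ with $f\in C^\infty[0,1]$.

**Theorem 4.1.** Let $Q$ be any probability law on $\mathbb R$, and let samples be as in Section 2.

1. Let $\mathcal S$ be the class of all ergodic samples. Each of (A), (B), (C) holds if and only if $Q$ does not absorb random shifts.
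2. Let $\mathcal S$ be the class of all $\beta$-mixing samples, of all strongly mixing samples, or of all samples satisfying Condition 3. Each of (A), (B), (C) holds if and only if $Q$ does not absorb shifts.
3. For the class of samples satisfying Condition 2, all three properties hold, with estimators that do not depend on $Q$.

**Proof of Theorem 4.1.** Proposition 4.1 with $G(x)=x$ shows that (A) implies (B), and (B) clearly implies (C). Propositions 4.1, 4.3, 4.5 and 4.6 give (A) in all the stated cases. It remains to show that absorption excludes (C). We treat positive shifts; for negative shifts, change the sign of $\zeta$ below.

In part 1, let $\pi$ be uniform on $[1,2]$ and $D_*=\bar D$. In part 2, let $\pi=\delta_1$ and $D_*=D$. In both cases we are assuming that $D_*$ is finite on $[0,\infty)$.

Suppose that $\Delta_n$ is as in (C). Let $\mu$ be the product of the uniform law and $Q$, and let $E_n=\{\|\Delta_n\|_1>1/2\}$. Given $Z$ and $\eta$ as in Proposition 4.7, take a $C^\infty$ function $\zeta\ge0$ with support in $I=(0,\eta)$ and maximum $1$. Repeated integration gives $\|\zeta^{(d)}\|_1\ge1$. Define

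$$g(x)=\frac{c_0}{D_*(\zeta(x))},\qquad\mu_\theta(dx,dy)=g(x)\,dx\,Q_{\theta\zeta(x)}(dy),$$

where $c_0$ normalizes the positive function $g$. Since $D_*\ge1$ and $D_*(0)=1$, we have $1\le c_0\le1/(1-\eta)$. The definition of $D_*$ gives $\int\mu_\theta\,\pi(d\theta)\le c_0\mu$.

Also $\mu_\theta\ge\mu$ on $I^c\times\mathbb R$. Let $\Gamma$ leave $(x,y)$ unchanged when $x\notin I$. When $x\in I$, let it replace $(x,y)$ by an independent draw from $\eta^{-1}(\mu_\theta-\mu|_{I^c\times\mathbb R})$. This is an $\eta$-perturbation with marginals $\mu_\theta$.

Each $Z^\theta$ is an exponentially $\beta$-mixing sample with error law $Q$, design density $g$ and regression function $\theta\zeta$. By (C), $P(Z_{1:n}^\theta\in E_n)\to1$. Dominated convergence gives (4.6) for large $n$.

Proposition 4.7 now produces a sample with $f=0$ and uniform design for which $\limsup_nP(\|\Delta_n\|_1>1/2)=1$. It is ergodic in part 1 and $\beta$-mixing in part 2. This contradicts (C). $\square$

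**Remark 4.1.** The necessity proof uses the consistency of $\Delta_n$ only under Condition 1 to construct the bad sample. It does use the fact that $g$ is unknown and may be close to zero. For the common absorbing laws, the next theorem shows that knowing $g$ does not help.

**Theorem 4.2.** Fix $d\ge1$ and a known design density $g$. In each of the following cases, no estimator satisfies $\|\Delta_n-f^{(d)}\|_1\to0$ in probability for all $\beta$-mixing samples with this design and $f\in C^\infty[0,1]$.

(a) $Q$ is known, and $D(a)\to1$ as $a\downarrow0$ or as $a\uparrow0$.

(b) $Q=N(0,\sigma^2)$, and $\sigma$ is known only to lie in $(\sigma_0,1]$ for some $0\le\sigma_0<1$.

(c) $Q=N(0,1)$, and $\Delta_n$ is required to be positively homogeneous of degree one in $(Y_1,\dots,Y_n)$. This includes all linear estimators.

**Proof of Theorem 4.2.** Let $\mu(dx,dy)=g(x)\,dx\,Q(dy)$, with $Q=N(0,1)$ in (b), and fix $\eta\in(0,1)$. Consider

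$$f(x)=\frac a2(1+\sin2\pi Kx),$$

where $a\ne0$ and the integer $K$ is then chosen so large that $\|f^{(d)}\|_1\ge1$. Let $\mu'$ be the law of one observation with this regression function.

In (a), a small $a$ of the appropriate sign gives $(1-\eta)\mu'\le\mu$. In (b), give $\mu'$ the error variance $\sigma^2$, where $\max(\sigma_0,1-\eta)<\sigma<1$. Since

$$N(b,\sigma^2)\le\sigma^{-1}\exp\Big(\frac{b^2}{2(1-\sigma^2)}\Big)N(0,1),$$

a small $a$ again gives $(1-\eta)\mu'\le\mu$.

Let $\Gamma$ keep $z$ with probability $(1-\eta)(d\mu'/d\mu)(z)$, and otherwise replace it by an independent draw from $\mu'$. This is an $\eta$-perturbation with a single parameter value and marginal $\mu'$. A consistent estimator satisfies (4.6) for $E_n=\{\|\Delta_n\|_1>1/2\}$ and large $n$. Proposition 4.7 gives a $\beta$-mixing sample with $f=0$ on which it fails.

For (c), divide the responses by $\sigma$. A homogeneous estimator that is consistent for unit variance is then consistent for every variance, contrary to (b). $\square$

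The next result shows that consistency for ergodic samples need not sacrifice the classical rates in probability. Let $\Delta_n$ be any estimator of $F^{(d)}$, where $1\le d\le N$. Define

$$\Delta_n^*=\begin{cases}\Delta_n&\text{if }\|\Delta_n-\hat F_n^{(d)}\|_2\le1/\hat J_n,\\ \hat F_n^{(d)}&\text{otherwise.}\end{cases}$$

**Theorem 4.3.** Suppose that $Q$ does not absorb random shifts, and build (3.2) from a certificate for the ergodic samples. For every ergodic sample with $F\in W_2^d$,

$$\|\Delta_n^*-F^{(d)}\|_2\to0\quad\text{almost surely}.$$

If moreover $F$ lies in the Besov space $B_{2,\infty}^s$ for some $s>d$, and $\|\Delta_n-F^{(d)}\|_2=o_P((\log n)^{-1/2})$ for this sample, then $P(\Delta_n^*=\Delta_n)\to1$.

**Proof of Theorem 4.3.** The first claim follows from (4.1) and $\|\Delta_n^*-\hat F_n^{(d)}\|_2\le1/\hat J_n\to0$.

Under the additional assumptions, $\omega_2(F^{(d)},t)=O(t^c)$ for some $c>0$. So (4.1) gives $\hat J_n\|\hat F_n^{(d)}-F^{(d)}\|_2\to0$ almost surely. Since $\hat r_n\ge1/n$, we have $\hat J_n=O(\sqrt{\log n})$. Hence $\hat J_n\|\Delta_n-F^{(d)}\|_2\to0$ in probability. The triangle inequality completes the proof. $\square$

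Finally, we ask how small the certified bound itself can be. Say that statistics $(\tilde f_n,\hat r_n)$ have **width** $r_n$ if

$$\inf_{f\in\mathcal K_1}P\big(\operatorname{osc}(\tilde f_n-f)\le\hat r_n\le r_n\big)\to1$$

for every sequence $(X_i,\varepsilon_i)$ of Section 2 that satisfies Condition 1 and has $g$ bounded away from zero.

**Theorem 4.4.** Let $Q=N(0,1)$ and $v_n=\log\log n/\sqrt{\log n}$. The certificate for the ergodic samples defined by (3.3) and (3.4) has width $81v_n$. No certificate for the ergodic samples has width $v_n/17$.

**Proof of Theorem 4.4.** *Upper bound.* Put

$$j=\lfloor1/(80v_n)\rfloor,\qquad a=1/(8j),\qquad t=\tfrac12\sqrt{\log n},$$

and divide $[0,1]$ into $256j^4$ equal cells. For each cell and each sign, count the indices $i\le n$ with $X_i$ in the cell and $\pm\varepsilon_i\ge t$. Each count has mean at least $cnj^{-4}t^{-1}e^{-t^2/2}=n^{7/8+o(1)}$. By Condition 1, its variance is at most $Cn$.

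By Chebyshev's inequality and a union bound, with probability tending to one all these counts exceed half their means. Also $n^{-1}\sum_i\ell_0(\varepsilon_i)<j$ with probability tending to one. Neither event involves $f$, and we work on their intersection.

Let $f\in\mathcal K_1$ and $h\in\mathcal K_j$, and suppose that $\|u\|_\infty>1/(4j)$. Since $\|u'\|_2\le2j$, the function $u$ varies by at most $1/(8j)$ on a cell. So on some cell it has constant sign and $|u|\ge a$. The function $\ell_0$ is even and increasing on $[1,\infty)$, and $at\ge5\log\log n$. For large $n$, therefore,

$$T_n(h)\ge cj^{-4}t^{-1}e^{-t^2/2}\ell_0(t+a)\ge c'j^{-4}t^{-3}e^{at}\ge c'(\log n)^{3/2}>j.$$

Thus $\mathcal C_{n,j}$ contains $f$ and lies within uniform distance $1/(4j)$ of it. It follows that $\hat j_n\ge j$ and $f\in\mathcal C_{n,\hat j_n}$. Hence $\operatorname{osc}(\tilde f_n-f)\le\hat r_n\le1/j\le81v_n$.

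*Lower bound.* Suppose that $(\tilde f_n,\hat r_n)$ has width $v_n/17$. We apply Proposition 4.7 with $\mu$ the product of the uniform and standard normal laws, and with $E_n=\{\operatorname{osc}(\tilde f_n)>\hat r_n\}$. Let $Z_i=(X_i,\varepsilon_i)$ be exponentially $\beta$-mixing with marginal $\mu$. Now put

$$a=v_n/8,\qquad M=\lfloor1/a\rfloor,\qquad t=2\sqrt{\log n}.$$

Divide $[0,1]$ into $M$ equal cells. Let $f_\theta$ be the symmetric tent of height $a$ on cell $\theta$, and let $\pi$ be uniform on $\{1,\dots,M\}$. Since $\|f_\theta'\|_2^2\le4a$, we have $f_\theta\in\mathcal K_1$ for large $n$. Define

$$Z_i^\theta=\big(X_i,\ \varepsilon_i+f_\theta(X_i)\mathbf 1\{\varepsilon_i\le t\}\big).$$

Then $P(Z_0^\theta\ne Z_0)\le1/M$. The density $d\mu_\theta/d\mu$ equals $1$ outside cell $\theta$ and is at most $1+e^{a(t+a)}$ on that cell. Consequently,

$$\int\mu_\theta\,\pi(d\theta)\le\big(1+M^{-1}e^{a(t+a)}\big)\mu=(1+o(1))\mu,$$

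because $e^{at}=(\log n)^{1/4}$. For any given $\eta$, this is an $\eta$-perturbation when $n$ is large.

Except on an event of probability at most $nP(\varepsilon_0>t)\le1/n$, the first $n$ terms of $Z^\theta$ coincide with the sample $(X_i,f_\theta(X_i)+\varepsilon_i)$. By the width assumption, with probability tending to one uniformly in $\theta$,

$$\operatorname{osc}(\tilde f_n-f_\theta)\le\hat r_n\le v_n/17<a/2.$$

On this event $\operatorname{osc}(\tilde f_n)\ge a-\hat r_n>\hat r_n$. So (4.6) holds for large $n$.

Proposition 4.7 gives an ergodic sample with $f=0$ and $\limsup_nP(\operatorname{osc}(\tilde f_n-f)>\hat r_n)=1$. Hence $(\tilde f_n,\hat r_n)$ is not a certificate for the ergodic samples. $\square$

## 5. Conclusion

For a known error law and an unknown, almost everywhere positive design density, we have characterized when regression derivatives can be estimated with no mixing rate. The obstruction is absorption of random shifts for ergodic samples, and absorption of shifts for strongly mixing samples. With standard normal errors, the mixing conditions of [3] can be replaced by ergodicity, provided that the estimator is nonlinear and the variance is known exactly.

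The estimators are theoretical constructions, and we have not studied their computational cost. For a known design, Theorems 4.1 and 4.2 do not cover every absorbing law, and the full characterization in that setting remains open.

## References

[1] Stone, C.J. (1982) Optimal Global Rates of Convergence for Nonparametric Regression. *Annals of Statistics*, **10**, 1040-1053.

[2] Kerkyacharian, G. and Picard, D. (2004) Regression in Random Design and Warped Wavelets. *Bernoulli*, **10**, 1053-1105.

[3] Hosseinioun, N. (2016) Estimation of Regression Function for Nonequispaced Samples Based on Warped Wavelets. *Open Journal of Statistics*, **6**.

[4] Kulik, R. and Raimondo, M. (2009) Wavelet Regression in Random Design with Heteroscedastic Dependent Errors. *Annals of Statistics*, **37**, 3396-3430.

[5] Kou, J. and Chesneau, C. (2022) Wavelet Estimation of Regression Derivatives for Biased and Negatively Associated Data. *REVSTAT*, **20**, 353-371.

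[6] Bertin, K., Fermin, L. and Padrino, M.A. (2026) Adaptive Estimation in Regression Models for Weakly Dependent Data and Explanatory Variables with Unknown Density. Preprint, arXiv:2611.37593.

[7] Adams, T.M. and Nobel, A.B. (1998) On Density Estimation from Ergodic Processes. *Annals of Probability*, **26**, 794-804.

[8] Nobel, A.B. (1999) Limits to Classification and Regression Estimation from Ergodic Processes. *Annals of Statistics*, **27**, 262-273.

[9] Yakowitz, S., Györfi, L., Kieffer, J. and Morvai, G. (1999) Strongly Consistent Nonparametric Forecasting and Regression for Stationary Ergodic Sequences. *Journal of Multivariate Analysis*, **71**, 24-41.

[10] Morvai, G., Kulkarni, S.R. and Nobel, A.B. (1999) Regression Estimation from an Individual Stable Sequence. *Statistics*, **33**, 99-118.

[11] Nobel, A.B. and Adams, T.M. (2001) Estimating a Function from Ergodic Samples with Additive Noise. *IEEE Transactions on Information Theory*, **47**, 2895-2902.

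[12] Laib, N. and Louani, D. (2010) Nonparametric Kernel Regression Estimation for Functional Stationary Ergodic Data: Asymptotic Properties. *Journal of Multivariate Analysis*, **101**, 2266-2281.

[13] Steinwart, I., Hush, D. and Scovel, C. (2009) Learning from Dependent Observations. *Journal of Multivariate Analysis*, **100**, 175-194.

[14] Krengel, U. (1978) On the Speed of Convergence in the Ergodic Theorem. *Monatshefte für Mathematik*, **86**, 3-6.

[15] Davies, P.L. and Kovac, A. (2001) Local Extremes, Runs, Strings and Multiresolution. *Annals of Statistics*, **29**, 1-65.

[16] Dembo, A. and Peres, Y. (1994) A Topological Criterion for Hypothesis Testing. *Annals of Statistics*, **22**, 106-117.

[17] Nobel, A.B. (2006) Hypothesis Testing for Families of Ergodic Processes. *Bernoulli*, **12**, 251-269.

[18] Yan, J.-A. (1980) Caractérisation d'une classe d'ensembles convexes de $L^1$ ou $H^1$. *Séminaire de Probabilités XIV*, Lecture Notes in Mathematics, Vol. 784, Springer, 220-222.

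[19] Jones, V.F.R. and Schmidt, K. (1987) Asymptotically Invariant Sequences and Approximate Finiteness. *American Journal of Mathematics*, **109**, 91-114.

[20] Ibragimov, I.A. (1975) A Note on the Central Limit Theorem for Dependent Random Variables. *Theory of Probability and Its Applications*, **20**, 135-141.

[21] Bradley, R.C. (2005) Basic Properties of Strong Mixing Conditions. A Survey and Some Open Questions. *Probability Surveys*, **2**, 107-144.

[22] Cohen, A., Daubechies, I. and Vial, P. (1993) Wavelets on the Interval and Fast Wavelet Transforms. *Applied and Computational Harmonic Analysis*, **1**, 54-81.
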